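# Fluid Limits and Dominant Strategies for Adaptive Algorithms: Short Proofs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Banchio and Mantegazza (2022) show that a reinforcement algorithm which learns about all its actions at the same speed ends up preferring a dominant action. They state this for continuous-time dynamics, which they justify by a fluid approximation theorem. We give short, self-contained proofs of both theorems. For the dominance theorem, one integrating factor replaces the analysis of crossing trajectories. It treats weak and strict dominance together, bounds the learning time, and also applies to the discrete algorithm. For the fluid limit, the contraction estimate that constructs the solution of the differential equation also proves almost sure convergence to it.

**Keywords:** Algorithmic Collusion, Learning, Dominance, Fluid Approximation

**JEL Classification Codes:** C62, C73, D83

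## 1 Introduction

Pricing algorithms can learn to keep prices high even when undercutting is a dominant strategy. Banchio and Mantegazza (2022), henceforth BM, trace this behavior to unequal learning speeds, since the estimate of a rarely played action goes stale. Their main result (BM's Theorem 2) says that equal speeds restore the dominant strategy, whatever rule the opponents follow, provided they keep exploring. It concerns a differential equation, which their Theorem 1 obtains as a limit of the learning algorithm. In this paper we reprove both results.

The dominance theorem follows from one identity. Let $\Delta$ be the estimate of a dominated action minus that of the dominant action. Although the dynamics are nonlinear, along any trajectory we can write $\dot\Delta=-\kappa\Delta-h$, where $\kappa\ge0$ and $h$ measures the advantage of the dominant action. Hence

$$
e^{\int_0^t\kappa}\,\Delta(t)\le\Delta(0)-\int_0^t h .
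$$

Once the accumulated advantage exceeds the initial gap, $\Delta$ is negative.

The fluid limit follows from one contraction estimate. The algorithm and the solution of the differential equation are fixed points of two maps on paths, and both maps halve distances. On step paths the maps agree asymptotically by the ordinary law of large numbers. The triangle inequality then brings the fixed points together. The only outside results we use are Banach's fixed point theorem and the strong laws for independent variables and finite Markov chains.

Section 2 presents the model and the fluid limit. Section 3 works through a Prisoner's Dilemma, Section 4 states the dominance theorem, and Section 5 gives two applications of its proof. Complete proofs are in Appendix A.

### 1.1 Literature Review

Theorem numbers and descriptions of BM's proofs refer to their version of July 2022. They prove the dominance theorem by comparing estimates in pairs, as we do. They argue separately that the two trajectories must meet and that they cannot cross back, and they address weak dominance in a footnote. Our proof needs no division into cases. Writing a nonlinear difference as a variable coefficient times $\Delta$ is a standard device for differential inequalities (see Walter (1970)), and score differences are a familiar route to eliminating dominated actions (Mertikopoulos and Sandholm (2016)). Nisan and Zerah (2026) prove iterated elimination of strictly dominated actions for a broad class of learners. Their conclusion concerns time averages, whereas BM's holds at all sufficiently late times.

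For the fluid limit, BM embed the Markov state and visit counters in an auxiliary jump process, and then invoke a renewal theorem and the limit theorem of Kurtz (1970). Another standard treatment of Markov noise uses a Poisson equation and martingale estimates (Benveniste et al. (1990)).

The closest proof to ours, and the simplest we know, is the direct averaging argument in Freidlin and Wentzell (1984, Chapter 7). Liu and Krstic (2015) give an almost sure discrete-time version for locally Lipschitz updates that are bounded in the noise. The direct argument takes the limiting solution from an existence theorem, controls the propagation of errors by Gronwall's inequality, and estimates the errors made by freezing the path on short intervals. We keep the idea of freezing. Our simplification is that a single inequality, (5) below, does all three jobs. The weighted norm is due to Bielecki (1956). The comparison of fixed points is the argument of Bonsall (1962); see also Nadler (1968), who applies convergence of fixed points to differential equations.

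## 2 Model

### 2.1 Adaptive Algorithms

Let $(X_k)$ be an irreducible Markov chain on a finite set $S$, with transition matrix $P$ and stationary distribution $\pi$. Let $(Y_k)$ be i.i.d. with law $\nu$, independent of the chain.

**Definition 1.** An *adaptive algorithm with states* is a process $\theta_k=(\theta^s_k)_{s\in S}$, with $\theta_k^s\in\mathbb R^d$, such that

$$
\theta_k=\theta_{k-1}+\alpha\,T(\theta_{k-1},X_{k-1};X_k,Y_k,k).
$$

Here $T=(T^s)_{s\in S}$ is $\nu$-integrable in $Y$, and its last argument ranges over $[0,\infty)$.

We work under BM's two assumptions.

**Assumption A1.** The block $T^s$ vanishes whenever $X_{k-1}\ne s$.

**Assumption A2.** The map $T$ is Lipschitz in its first and last arguments.

We read A2 as a global condition with a single constant. Appendix A also covers a condition imposed only on a compact set, and a constant that depends integrably on $Y$.

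### 2.2 Approximation in Continuous Time

We shrink the updates by a factor $n$ and perform them $n$ times as often. Given an initial value $y_0$ and a Poisson process $N$ of unit rate, put $\theta^n_0=y_0$ and

$$
\theta^n_k=\theta^n_{k-1}+\frac{\alpha}{n}\,T\Big(\theta^n_{k-1},X_{k-1};X_k,Y_k,\frac kn\Big),
\qquad
\theta^n(t)=\theta^n_{N(nt)} .
$$

For $n=1$ this is the original algorithm, run on a Poisson clock.

**Theorem 1** (BM's Theorem 1). *Under A1 and A2, the system*

$$
\dot\Theta^s(t)=\alpha\,\pi_s\sum_{s'\in S}P_{ss'}\int T^s(\Theta(t),s;s',Y,t)\,d\nu(Y),
\qquad \Theta(0)=y_0,
\tag{1}
$$

*has a unique solution on $[0,\infty)$. For every $\tau<\infty$,*

$$
\sup_{t\le\tau}|\theta^n(t)-\Theta(t)|\longrightarrow0
$$

*almost surely, and therefore in probability.*

BM's statement leaves the choice of approximating sequence open. We use the rescaled algorithm itself, with the same clock rate in every state. The factor $\pi_s$ then arises as the frequency of visits to $s$.

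**Outline of the proof.** The solution of (1) is the fixed point of an integral operator. The rescaled algorithm is the fixed point of the corresponding sum. In an exponentially weighted norm both operators are $\frac12$-contractions, so it suffices to compare them on a step path close to $\Theta$. On each step the argument of $T$ is constant, and the law of large numbers applies directly.

## 3 An Illustrative Example

In BM's Prisoner's Dilemma, defection pays $2-g>0$ more than cooperation against either action of the opponent. Suppose a Q-learner updates both actions at rate $\alpha$, so that

$$
\dot Q(a)=\alpha\big[r_t(a)+\gamma\max_{a'}Q(a')-Q(a)\big],
$$

where $r_t(a)$ is the current expected payoff of $a$. The gap $\Delta=Q(C)-Q(D)$ satisfies $\dot\Delta=-\alpha\Delta-\alpha(2-g)$. Multiplying by $e^{\alpha t}\ge1$ and integrating gives

$$
e^{\alpha t}\Delta(t)\le\Delta(0)-\alpha(2-g)t .
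$$

Defection is therefore preferred from some time on. The calculation uses only the sign of the coefficient of $\Delta$. That coefficient could vary with time, or with the trajectory itself, and this is why the calculation extends to nonlinear updates.

## 4 Main Results

Fix a player with a finite action set $A$ and payoff $r(a,b)$, where $b$ ranges over the finite set $B$ of opponents' profiles. Let $G_t$ be the distribution of $b$ at time $t$. We require only that it be measurable in $t$, so it may depend on the history in any way.

**Definition 2.** A *reinforcer with equal learning speeds* is a family of locally absolutely continuous paths $(\theta^a)_{a\in A}$, with values in a compact interval $I$, such that for almost every $t$

$$
\dot\theta^a(t)=f_a(\theta^a(t),t),
\qquad
f_a(x,t)=\alpha(t)\sum_{b\in B}G_t(b)\,U(x,r(a,b)).
\tag{2}
$$

The function $U$ is $L$-Lipschitz and nonincreasing in its first argument, and strictly increasing in its second. The rate is measurable and satisfies $0<\alpha_0\le\alpha(t)\le\alpha_1$.

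Boundedness of the estimates is BM's standing assumption. Their condition of equal relative learning speeds says that all actions share one rate, which may change with the currently preferred action. The right side of (2) is the expected update, as in Theorem 1. Updates based on realized play are the case in which $G_t$ is a point mass.

**Assumption A3** (Thickness). For some $\chi>0$, we have $G_t(b)\ge\chi$ for all $b$ and $t$.

Say that $a^*$ *dominates* $a$ if $r(a^*,b)\ge r(a,b)$ for all $b$, with strict inequality at some profile $b_a$. In that case, by compactness,

$$
c_a=\min_{x\in I}\big[U(x,r(a^*,b_a))-U(x,r(a,b_a))\big]>0 .
$$

**Theorem 2** (BM's Theorem 2). *Consider a reinforcer with equal learning speeds, and assume A3. If $a^*$ dominates $a$, then*

$$
\theta^{a^*}(t)>\theta^a(t)
\qquad\text{for all } t\ge0 \text{ with }\quad
t>\frac{\theta^a(0)-\theta^{a^*}(0)}{\alpha_0\,\chi\,c_a}.
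$$

*In particular, an action that dominates all others is the unique maximizer of the estimates from some time on. An $\varepsilon$-greedy player then chooses it whenever she does not explore.*

Applied to each player in a game with a dominant strategy equilibrium, the theorem shows that this equilibrium is learned in finite time. Thickness enters only to ensure that the advantage of $a^*$ keeps accumulating.

## 5 Applications

A finite-horizon approximation does not by itself transfer long-run conclusions to the discrete algorithm. The proof of Theorem 2, however, works directly in discrete time.

**Proposition 1.** *Let $U$ be as in Definition 2, let $\alpha>0$ with $\alpha L<1$, and suppose that the estimates*

$$
\theta^a_k=\theta^a_{k-1}+\alpha\big[U(\theta^a_{k-1},r(a,b_k))+v_k\big],\qquad a\in A,
$$

*stay in $I$, where $v_k$ is any term common to all actions. Suppose that, conditionally on the past, $b_k$ equals each profile with probability at least $\chi>0$. If $a^*$ dominates $a$, then almost surely $\theta_k^{a^*}>\theta_k^a$ for all large $k$.*

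Synchronous Q-learning is the case $U(x,r)=r-x$ and $v_k=\gamma\max_a\theta^a_{k-1}$, with any step size $\alpha\in(0,1)$.

The argument can also be iterated. Call the players *greedy* if each distribution $G_t$ is supported on profiles of actions that maximize the opponents' current estimates.

**Proposition 2** (BM's Theorem 3). *Suppose every player of a finite game uses a greedy reinforcer with equal learning speeds. From some time on, only actions that survive iterated strict dominance by pure actions are played.*

## 6 Conclusion

With equal learning speeds, the gap between two estimates obeys a linear equation along any trajectory, and an integrating factor determines its eventual sign. The fluid limit needs only the contraction that solves the differential equation and a law of large numbers at fixed points of the parameter space. Like BM's statement, our Theorem 1 gives no rate of convergence and does not cover the passage through a discontinuity of the update. Proposition 1 shows that the conclusion about dominant strategies is unaffected by either limitation.

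## Appendix A

The proofs of the two theorems are independent. We begin with the main result and its applications.

**Proof of Theorem 2.** Put $\Delta=\theta^a-\theta^{a^*}$. Along the trajectory, define

$$
h(t)=f_{a^*}(\theta^{a^*},t)-f_a(\theta^{a^*},t),
\qquad
\kappa(t)=\frac{f_a(\theta^{a^*},t)-f_a(\theta^a,t)}{\Delta},
$$

with $\kappa=0$ where $\Delta=0$. Then $\dot\Delta=-\kappa\Delta-h$ almost everywhere. Since $f_a(\cdot,t)$ is nonincreasing and $\alpha_1L$-Lipschitz, we have $0\le\kappa\le\alpha_1L$. Thus $M(t)=\exp\int_0^t\kappa\ge1$ and $(M\Delta)'=-Mh$. Whenever $h\ge0$, integration gives

$$
M(t)\Delta(t)\le\Delta(0)-\int_0^t h(u)\,du .
\tag{3}
$$

Now

$$
h(t)=\alpha(t)\sum_bG_t(b)\big[U(\theta^{a^*},r(a^*,b))-U(\theta^{a^*},r(a,b))\big]\ \ge\ \alpha_0\,G_t(b_a)\,c_a ,
\tag{4}
$$

because every bracket is nonnegative and the one at $b_a$ is at least $c_a$. By A3, $M(t)\Delta(t)\le\Delta(0)-\alpha_0\chi c_at$, which is negative for the stated times. ∎

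*Remark (other forms of the update).* Suppose (2) uses a realized profile $b_k$ during $[k-1,k)$, and thickness refers to the conditional law of $b_k$ given the past. The probability that $b_a$ is absent from $m$ given consecutive periods is at most $(1-\chi)^m$, so $b_a$ almost surely occurs infinitely often. Then (4) gives $\int_0^\infty h=\infty$, and (3) again makes $\Delta$ eventually negative.

The revised version of BM uses $f_a(x,t)=\alpha(t)\big[U(x,\sum_bG_t(b)r(a,b))+V(\theta(t))\big]$, with $U$ jointly Lipschitz. The term $V$ cancels from $h$ and $\kappa$, so (3) is unchanged. Compactness of $I\times\{G:\min_bG(b)\ge\chi\}$ bounds $h$ below by a positive constant.

**Proof of Proposition 1.** The same decomposition gives $\Delta_k=(1-\kappa_k)\Delta_{k-1}-h_k$. Here $0\le\kappa_k\le\alpha L<1$ and $h_k\ge0$, with $h_k\ge\alpha c_a$ when $b_k=b_a$. For $M_k=\prod_{j\le k}(1-\kappa_j)^{-1}\ge1$, we get

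$$
M_k\Delta_k=\Delta_0-\sum_{j\le k}M_jh_j\le\Delta_0-\sum_{j\le k}h_j .
$$

As in the remark, $b_a$ almost surely occurs infinitely often, so the right side tends to $-\infty$. ∎

**Proof of Proposition 2.** Suppose that from time $t_j$ on, every player's maximizers survive $j$ rounds of elimination. This holds for $j=0$ with $t_0=0$. Let $a$ be removed in round $j+1$ because $a^*$ pays strictly more against all surviving profiles. After $t_j$, the distribution $G_t$ is supported on these profiles. On them, the brackets in (4) have a positive lower bound over $I$, so $h$ is bounded below by a positive constant. By (3), started at $t_j$, the action $a$ is eventually never a maximizer. There are finitely many actions, so we obtain a finite $t_{j+1}$. Elimination ends after finitely many rounds. ∎

Theorem 1 rests on a deterministic lemma.

**Lemma 1.** *Let $F,H_1,H_2,\ldots:\mathbb R^m\to\mathbb R^m$ be $L$-Lipschitz. Put $R_k=H_1+\dots+H_k$, with $R_0=0$, and suppose $R_k(z)/k\to F(z)$ for every $z\in\mathbb Q^m$. Then $\dot x=F(x)$, $x(0)=y$, has a unique solution on $[0,\infty)$. If $x^n_0\to y$ and*

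$$
x^n_k=x^n_{k-1}+\tfrac1nH_k(x^n_{k-1}),
$$

*then $x^n(t):=x^n_{\lfloor nt\rfloor}$ converges to $x(t)$ uniformly on bounded intervals.*

*Proof.* Fix $\tau$. On the Banach space of bounded Borel paths $\varphi:[0,\tau]\to\mathbb R^m$, with norm $\|\varphi\|=\sup_te^{-2Lt}|\varphi(t)|$, define

$$
\Phi\varphi(t)=y+\int_0^tF(\varphi(u))\,du,
\qquad
\Phi_n\varphi(t)=x_0^n+\frac1n\sum_{k=1}^{\lfloor nt\rfloor}H_k\Big(\varphi\big(\tfrac{k-1}n\big)\Big).
$$

All these maps are $\frac12$-contractions, because

$$
\frac Ln\sum_{k=1}^{\lfloor nt\rfloor}e^{2L(k-1)/n}\le\int_0^tLe^{2Lu}\,du\le\frac12e^{2Lt}.
\tag{5}
$$

The fixed point $x$ of $\Phi$ is the unique solution of the differential equation on $[0,\tau]$. Summing the recursion shows that $\Phi_nx^n=x^n$.

Let $\varphi$ be a right-continuous step path with finitely many steps and values in $\mathbb Q^m$. A step $[p,q)\cap[0,\tau]$ with value $z$ contributes to $\Phi_n\varphi(t)$ and $\Phi\varphi(t)$, respectively,

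$$
\frac1n\Big(R_{\lceil nq\rceil\wedge\lfloor nt\rfloor}(z)-R_{\lceil np\rceil\wedge\lfloor nt\rfloor}(z)\Big)
\qquad\text{and}\qquad
(q\wedge t-p\wedge t)F(z).
$$

Since $R_k(z)-kF(z)=o(k)$, we have $\max_{k\le n\tau}|R_k(z)-kF(z)|=o(n)$. The first expression therefore tends to the second, uniformly in $t$. Hence $\|\Phi_n\varphi-\Phi\varphi\|\to0$, and

$$
\begin{aligned}
\|x^n-x\|&\le\|\Phi_nx^n-\Phi_n\varphi\|+\|\Phi_n\varphi-\Phi\varphi\|+\|\Phi\varphi-\Phi x\|\\
&\le\tfrac12\|x^n-x\|+\|\varphi-x\|+o(1).
\end{aligned}
$$

So $\limsup_n\|x^n-x\|\le2\|\varphi-x\|$. Since $x$ is continuous, we can make the right side arbitrarily small. ∎

**Proof of Theorem 1.** Treat time as one more coordinate. For $z=(\theta,u)$ and $u^+=\max(u,0)$, put

$$
H_k(z)=\big(\alpha T(\theta,X_{k-1};X_k,Y_k,u^+),\,1\big),
$$

$$
F(z)=\Big(\alpha\sum_{s,s'}\pi_sP_{ss'}\int T(\theta,s;s',Y,u^+)\,d\nu(Y),\ 1\Big).
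$$

By A2 these maps share a Lipschitz constant. By A1, the problem $\dot x=F(x)$, $x(0)=(y_0,0)$, is (1) with $x(t)=(\Theta(t),t)$.

The strong law for finite irreducible chains says that the transition $s\to s'$ almost surely has limiting frequency $\pi_sP_{ss'}$. Conditionally on the chain, the variables $Y_k$ at these transitions are i.i.d. with law $\nu$. The ordinary strong law thus gives $R_k(z)/k\to F(z)$ almost surely, simultaneously for the countably many rational $z$. Lemma 1, applied to $x^n_k=(\theta^n_k,(k+1)/n)$, yields the solution $\Theta$ and shows that $\theta^n_{\lfloor nu\rfloor}\to\Theta(u)$ uniformly on $[0,\tau+1]$.

Finally, $N(t)/t\to1$ almost surely, so $N(nt)/n\to t$ uniformly on $[0,\tau]$. Substitute $u=N(nt)/n$ and use the uniform continuity of $\Theta$ on $[0,\tau+1]$. ∎

*Remark (weaker readings of A2).* Suppose $T$ is given, or is Lipschitz, only for $\theta$ in a compact set $K$. For each value of the noise, extend each scalar coordinate by the formula of McShane (1934),

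$$
\tilde T_j(z)=\inf_{z'}\{T_j(z')+L|z-z'|\},
$$

where $z'$ runs over a countable dense subset of $K\times[0,\infty)$. The extension is Lipschitz, is integrable in $Y$, and agrees with $T$ on $K\times[0,\infty)$. Blocks that vanish by A1 are extended by zero. Theorem 1 applies to it, and neither the equation nor the iteration changes before leaving $K$. This gives BM's formulation for trajectories contained in $K$.

Suppose instead that the Lipschitz constant is an integrable function of $Y$. Then $H_k$ has a constant $\ell_k$, and $L=\sup_k\frac1k\sum_{j\le k}\ell_j$ is almost surely finite. In Lemma 1, replace the weight $e^{2Lt}$ by $\exp\big(2Lt+\frac2n\sum_{k\le nt}\ell_k\big)$. The inequality $2\ell_k/n\le e^{2\ell_k/n}-1$ and a telescoping sum show that $\Phi_n$ is still a $\frac12$-contraction. So is $\Phi$, since the extra factor is nondecreasing in $t$. These weights all lie between $1$ and $e^{4L\tau}$, so the rest of the proof is unchanged.
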